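# A Square-Root Law: How Long πBO Takes to Recover from a Wrong User Belief

Claude

*Autonomous unpublished manuscript*

## Abstract

πBO steers Bayesian optimization with a user's belief $\pi$ about the optimum, multiplying Expected Improvement by $\pi^{\beta/n}$ at iteration $n$. It is observed to recover from wrong beliefs, but existing bounds certify recovery only after order $\beta/\log\beta$ evaluations. We determine the recovery time on a fixed, noiseless objective as the confidence $\beta$ grows. For a Morse objective, a kernel of smoothness $\nu>2$, dimension $d<2\nu$ and almost every exponential tilt of the belief, it is $(1+o(1))\sqrt{2\beta\ell}$. The constant $\ell$ is explicit, does not depend on the kernel, and is at most $\log(\max\pi/\pi(x^*))$. Only downhill stretches of the objective contribute to $\ell$, so barriers behind local minima are free to leading order. Both thresholds are sharp for Matérn kernels. For $d\ge2\nu$ the recovery time is $\beta^{d/(2\nu+d)}$ up to logarithms, and for $\nu<2$ a single local minimum can raise it to order $\beta/\log\beta$.

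## 1 Introduction

Bayesian optimization (BO) is used when evaluations are expensive, and its users often have an opinion on where the optimum lies. Hvarfner et al. (2022) proposed πBO to exploit that opinion. It weights the acquisition function by the user's density $\pi$, raised to the decaying power $\beta/n$, where $\beta$ expresses the user's confidence.

Opinions can be wrong. To test this case, Hvarfner et al. centered a narrow Gaussian on the worst point of the search space, and found that πBO recovers. Their theory multiplies the regret bound of Bull (2011) for Expected Improvement (EI) by

$$C_{\pi,n}=(\max\pi/\min\pi)^{\beta/n}.$$

For a non-constant belief, the product becomes small only when $n$ reaches order $\beta/\log\beta$. This suggests that the algorithm must wait for the belief to fade. To our knowledge, the actual duration of the recovery has not been studied.

We show that πBO usually does not wait. It moves from the most plausible points to the best ones along the Pareto front between plausibility and objective value, at a speed that can be computed exactly. It arrives after order $\sqrt\beta$ evaluations, when $C_{\pi,n}$ is still exponentially large in $\sqrt\beta$.

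**Our contributions.** After the setting and related work (Section 2), we establish the following.

1. We find the recovery time of πBO, including its leading constant (Section 3).
2. We show that the square-root law fails above dimension $2\nu$, and find the exponent that replaces it. We also find the exponent for the worst-placed belief (Section 4.1).
3. We show that a local minimum traps πBO for order $\beta/\log\beta$ evaluations when it is flatter than the kernel is smooth. This separates Matérn-3/2 from Matérn-5/2 (Section 4.2).

## 2 Background and Related Work

### 2.1 Black-box Optimization

We minimize $f$ over a box $X\subset\mathbb R^d$ from noiseless evaluations, and write $f_*=\min f$. The belief is a positive density $\pi\in C^2(X)$. Its **surprise** is

$$V(x)=\log\frac{\max\pi}{\pi(x)}\ge0.$$

A **tilt** of $\pi$ is a density proportional to $\pi(x)e^{a\cdot x}$, with $a\in\mathbb R^d$. Tilting a Gaussian shifts its mean.

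Every point of $X$ lies in the relative interior of one face, which may be a vertex or $X$ itself. The coordinates that vary on that face are *free* at the point. The point is *critical* if $\partial_if=0$ there for every free $i$. We call $f\in C^2(X)$ **Morse** if, at every critical point, the Hessian in the free coordinates is nonsingular and the other partial derivatives are nonzero. By Sard's theorem, adding almost any linear function to a $C^2$ function makes it Morse.

### 2.2 Bayesian Optimization

**Model.** The surrogate is a zero-mean Gaussian process with a fixed stationary kernel $k$, scaled so that $k(x,x)=1$. We say that $k$ has *smoothness $\nu$* if its spectral density satisfies

$$0<S(\omega)\le C(1+|\omega|)^{-2\nu-d}.$$

The Matérn-$\nu$ kernel also satisfies the reverse inequality, with another constant. The squared exponential kernel has smoothness $\nu$ for every $\nu$.

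We assume that $f$ lies in the reproducing kernel Hilbert space $\mathcal H$ of $k$, and put $R=\|f\|_{\mathcal H}$. For $\nu>2$, the space $\mathcal H$ embeds continuously in $C^2(X)$.

**Acquisition function.** Let $m_n,s_n$ be the posterior mean and standard deviation after iteration $n$, and let $y_n$ be the best value observed by then. With $\tau(t)=t\Phi(t)+\phi(t)$, the EI criterion of Jones et al. (1998) is

$$\mathrm{EI}_n(x)=s_n(x)\,\tau\big((y_n-m_n(x))/s_n(x)\big),$$

extended by continuity where $s_n=0$. πBO selects, with arbitrary tie-breaking,

$$x_n\in\arg\max_{x\in X}\ \mathrm{EI}_{n-1}(x)\,\pi(x)^{\gamma_n},\qquad \gamma_n=\beta/n.$$

The initial design is nonempty and has at most $M$ points. It may depend on $\beta$, provided that its best value $y_0$ converges to a limit $\bar y$ as $\beta\to\infty$.

### 2.3 Related Work

**Guarantees under user beliefs.** The closest work is that of Hvarfner et al. (2022), which builds on Souza et al. (2021). For a fixed multiplier, Giroux et al. (2026) obtain a constant that depends on the weight at the optimum in place of the smallest weight. Fehring et al. (2025) give asymptotic recovery guarantees for beliefs supplied during a run. Hennig et al. (2026) bound the sample cost of prior-guided successive halving. None of these results gives a recovery time for πBO below order $\beta/\log\beta$.

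**Analysis of EI.** Bull (2011) proved the rate $n^{-(\nu\wedge1)/d}$ up to logarithms. Vazquez and Petit (2026) improved it to the optimal $n^{-\nu/d}$. A polynomial rate multiplied by $C_{\pi,n}$ still gives order $\beta/\log\beta$.

Liu (2026) bounds the visits of unweighted EI near an optimum whose growth exponent is below $\nu$. That paper also compares a query with a later query under the earlier posterior, a device we use in Proposition 1. Exponential convergence near quadratic optima, for another algorithm, is due to de Freitas et al. (2012).

**Weighted acquisition functions and tools.** Decaying exponents also appear in cost-aware BO (Lee et al., 2020). Guinet et al. (2020) relate such rules to the Pareto front of EI and cost within one iteration. Our volume estimate is of the type used for greedy reduced bases (Binev et al., 2011). We also use an error bound of Luo–Tseng type (1993) and the multiobjective descent direction of Fliege and Svaiter (2000). We prove the versions that we need.

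## 3 Methodology

### 3.1 Recovery Time and Belief Profile

The **recovery time** at accuracy $\varepsilon>0$ is

$$T=\min\{n\ge0:\ y_n\le f_*+\varepsilon\}.$$

The **belief profile** is the least surprise at which a given objective value can be reached:

$$\psi(u)=\min\{V(x):x\in X,\ f(x)\le u\},\qquad u\ge f_*.$$

It is nonincreasing, hence differentiable almost everywhere. We define

$$\ell(\varepsilon)=\int_{f_*+\varepsilon}^{\bar y}|\psi'(u)|\,du.$$

For a Morse objective, $\psi$ has finitely many jumps, all at values of local minima. Lemma 4 gives

$$\ell(\varepsilon)=\psi(f_*+\varepsilon)-\psi(\bar y)-\big(\text{total size of the jumps in }(f_*+\varepsilon,\bar y]\big).\tag{1}$$

In particular, $\ell(\varepsilon)\le\log(\max\pi/\pi(x^*))$ for every global minimizer $x^*$.

### 3.2 An Idealized Run

The following illustration is not used in the proofs. Take $f(x)=-x$ and $V(x)=x^2/2$ on $[0,1]$, start at $x_0=0$, and suppose that the surrogate is exact. Then $x_n$ maximizes $(x-x_{n-1})e^{-\beta x^2/(2n)}$. Hence $x_n(x_n-x_{n-1})=n/\beta$, which gives $x_n=n/\sqrt\beta$.

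In general, an exact surrogate raises the surprise by about $1/\gamma_n$ in iteration $n$. The first $n$ iterations then cover a surprise of about $n^2/(2\beta)$.

The real surrogate is not exact. A strong belief amplifies tiny values of EI in plausible regions and sends the search back to them. The main work is to count these returns, including those to local minima.

### 3.3 Theoretical Analysis

All proofs are in Appendix A.

**Theorem 1.** *Let $k$ have smoothness $\nu>2$, and let $f\in\mathcal H$ be Morse. Let $\varepsilon=\varepsilon_\beta\ge e^{-\sqrt\beta}$ converge to a limit $\varepsilon_\infty\in[0,\bar y-f_*)$ as $\beta\to\infty$. Then*

$$\lim_{\beta\to\infty}\frac{T}{\sqrt\beta}=\sqrt{2\,\ell(\varepsilon_\infty)}$$

*for every belief if $d<\nu$, and for almost every tilt of every belief if $d<2\nu$.*

Here $\psi$ and $\ell$ refer to the belief that is actually used. For the squared exponential kernel, the theorem covers every belief in every dimension.

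The limit does not depend on the kernel. By varying $\varepsilon_\infty$, we obtain the whole regret curve on the time scale $\sqrt\beta$. Taking $\varepsilon_\infty=0$ shows that the regret is at most $e^{-\sqrt\beta}$ after $(\sqrt{2\ell(0)}+o(1))\sqrt\beta$ evaluations.

**Corollary 1.** *Let $k$ and $f$ be as in Theorem 1, with $d<2\nu$. Let $\pi$ be $\mathcal N(\mu,w^2I)$ restricted to $X$, and let $\beta/w^2\to\infty$. Suppose that $y_0\to f(\mu)$. Fix $0<\varepsilon<f(\mu)-f_*$, and let $\varrho$ be the distance from $\mu$ to $\{f\le f_*+\varepsilon\}$. For almost every $\mu\in X$, and for every $\mu$ if $d<\nu$,*

$$T\le(1+o(1))\,\frac{\varrho\sqrt\beta}{w}.$$

*Equality holds if every local minimizer of $f$ is global.*

Without local minima, the search thus leaves the center of the belief at the constant speed $w/\sqrt\beta$ per evaluation. By (1), local minima can only shorten the trip to leading order. On a slope, πBO keeps accepting small, plausible improvements. Behind a local minimum there are none to accept, and it jumps.

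## 4 Results

We now show that the hypotheses of Theorem 1 cannot be dropped. Throughout this section, $k$ is the Matérn-$\nu$ kernel, $f\in\mathcal H$, and $\varepsilon\in(0,\bar y-f_*)$ is fixed. The notation $\tilde O$ hides powers of a logarithm.

### 4.1 Dependence on the Dimension

**Theorem 2.** *Let $\nu>2$, and let $f$ be Morse.*

**(a)** *If $d\ge2\nu$, then $T=\tilde O(\beta^{d/(2\nu+d)})$ for almost every tilt of every belief. Conversely, $T\ge c\beta^{d/(2\nu+d)}$ for every belief with $\psi(f_*+\varepsilon)>0$.*

**(b)** *If $d\ge\nu$, then $T=\tilde O(\beta^{d/(\nu+d)})$ for every belief. Conversely, $T\ge c(\beta/\log\beta)^{d/(\nu+d)}$ when $V(x)=|x-\mu|^2/2$ with $\mu$ interior to $X$, $f=-V$ and $\bar y=0$.*

In (a), the dominant cost is learning the plausible region well enough to leave it. In (b), a symmetry makes all directions equally attractive, and πBO explores them all.

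### 4.2 Robustness to Local Minima

A local minimizer $z$ is **blocking** if $f_*+\varepsilon<f(z)\le y_0$ and

$$\inf\{V(x):f(x)<f(z)\}>V(z).$$

The second condition holds, for example, when the belief is a Gaussian centered at $z$.

**Theorem 3.** *For every $\nu>0$, every $f\in\mathcal H$ and every belief, $T=O(\beta/\log\beta)$. Suppose that $z$ is blocking for all large $\beta$, and that $f(x)\le f(z)+C|x-z|^q$ near $z$.*

**(a)** *If $q>\nu$, then $T=\Theta(\beta/\log\beta)$.*

**(b)** *If $q=\nu$, then $T\ge c\beta^{(2\nu+d)/(4\nu+d)}$.*

The upper bound is essentially the argument of Hvarfner et al. (2022); the lower bounds are new. Taking $q=2$ shows that the square-root law fails for every $\nu\le2$. Taking $q>\nu>2$ shows that it fails at sufficiently flat minima, so the Morse assumption cannot simply be removed.

### 4.3 Case Study on Matérn Kernels

Hvarfner et al. use the Matérn-5/2 kernel and Gaussian beliefs. For a Morse objective and a wrong Gaussian belief with almost any mean, our results give the first four rows below.

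| Kernel and setting | Recovery time |
|---|---|
| Matérn-5/2, $d\le4$ | $(\sqrt{2\ell}+o(1))\sqrt\beta$ |
| Matérn-5/2, $d=5$ | $\beta^{1/2}$, up to logarithms |
| Matérn-5/2, $d=6$ | $\beta^{6/11}$, up to logarithms |
| Matérn-5/2, $d=8$ | $\beta^{8/13}$, up to logarithms |
| Matérn-3/2, any $d$, blocking interior minimum | $\Theta(\beta/\log\beta)$ |

Their default for a budget of $N$ evaluations is $\beta=N/10$. In the first row, recovery then takes about $\sqrt{N\ell/5}$ evaluations, whereas the earlier bound gives order $N/\log N$.

## 5 Conclusion and Future Work

On nondegenerate problems of low dimension, πBO with a smooth kernel leaves a wrong belief long before the belief has faded. Its recovery time is the square root of twice the confidence times the downhill surprise. We also found the rates that take over in high dimension and at minima that are too flat for the kernel.

The results are asymptotic. They assume noiseless evaluations, fixed kernel parameters and exact maximization of the acquisition function. Corollary 1 does not model the small constant that implementations add to narrow beliefs. Removing these restrictions is open, as are the logarithms in Theorem 2 and the leading constant at $d=2\nu$.

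## References

- P. Binev, A. Cohen, W. Dahmen, R. DeVore, G. Petrova and P. Wojtaszczyk. Convergence rates for greedy algorithms in reduced basis methods. *SIAM J. Math. Anal.* 43, 2011.
- A. D. Bull. Convergence rates of efficient global optimization algorithms. *JMLR* 12, 2011.
- N. de Freitas, A. Smola and M. Zoghi. Exponential regret bounds for Gaussian process bandits with deterministic observations. *ICML*, 2012.
- L. Fehring, M. Wever, M. Spliethöver, L. Hennig, H. Wachsmuth and M. Lindauer. Dynamic priors in Bayesian optimization for hyperparameter optimization. arXiv:2511.02570, 2025.
- J. Fliege and B. F. Svaiter. Steepest descent methods for multicriteria optimization. *Math. Methods Oper. Res.* 51, 2000.
- J.-S. Giroux, R. Guay Hottin and M. Bonizzato. HapBO: Harnessed α-π Bayesian optimization via expert natural language priors. arXiv:2611.25100, 2026.
- G. Guinet, V. Perrone and C. Archambeau. Pareto-efficient acquisition functions for cost-aware Bayesian optimization. Preprint, 2020.
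- L. Hennig, J. Brandt, L. Fehring, B. Hammer, M. Lindauer and M. Wever. Provably reduced sample cost in prior-guided hyperparameter optimization. arXiv:2606.04866, 2026.
- C. Hvarfner, D. Stoll, A. Souza, M. Lindauer, F. Hutter and L. Nardi. πBO: Augmenting acquisition functions with user beliefs for Bayesian optimization. *ICLR*, 2022.
- D. R. Jones, M. Schonlau and W. J. Welch. Efficient global optimization of expensive black-box functions. *J. Global Optim.* 13, 1998.
- E. H. Lee, V. Perrone, C. Archambeau and M. Seeger. Cost-aware Bayesian optimization. Preprint, 2020.
- Y. Liu. Bounded cumulative regret of GP-UCB at critical Matérn smoothness. arXiv:2612.50813, 2026.
- Z.-Q. Luo and P. Tseng. Error bounds and convergence analysis of feasible descent methods: a general approach. *Ann. Oper. Res.* 46, 1993.
- A. Souza, L. Nardi, L. B. Oliveira, K. Olukotun, M. Lindauer and F. Hutter. Bayesian optimization with a prior for the optimum. *ECML PKDD*, 2021.
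- E. Vazquez and S. Petit. Preprint on simple-regret rates for fixed-prior expected improvement, 2026. Theorem 6.3, as reported by Liu (2026).

## A Proofs

Positive constants $c,C$ may depend on $X,k,f,\pi,M$, and in Sections A.5 and A.6 on $\varepsilon$. They never depend on $\beta$, $n$ or the parameter $\Gamma$ below.

At step $n$, we write $m,s,E,y,\gamma$ for $m_{n-1},s_{n-1},\mathrm{EI}_{n-1},y_{n-1},\gamma_n$. We put $\Delta(x)=y-f(x)$ and $\Delta_n=\Delta(x_n)$, and write $\Delta^\pm=\max(\pm\Delta,0)$. The selection rule says that

$$E(x_n)\ge E(x)\,e^{\gamma(V(x_n)-V(x))}\qquad\text{for all }x\in X.\tag{2}$$

### A.1 Estimates for the Surrogate

We use the standard facts that $\|m\|_{\mathcal H}\le R$, that $|f-m|\le Rs$, and that $s(x)$ is the distance from $k(x,\cdot)$ to the span of the kernel functions at the design points.

**Lemma 1.** *There is $\kappa>0$ such that, everywhere on $X$,*

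$$\max\{\kappa\Delta^+,\,y-m\}\le E\le C,\qquad |E-\Delta^+|\le(R+1)s.$$

*Where $s>0$, we have $E\ge cs\,e^{-2(\Delta^-)^2/s^2}$. If also $\Delta\le0$, then $E\le Cs\,e^{-\Delta^2/(4s^2)}$.*

*Proof.* The case $s=0$ is immediate. Otherwise, since $\tau$ is increasing,

$$s\tau(\Delta/s-R)\le E\le s\tau(\Delta/s+R).$$

Use $t^+\le\tau(t)\le t^++1$, and $ce^{-t^2}\le\tau(-t)\le e^{-t^2/2}$ for $t\ge0$. For $\Delta\ge0$ we get $E\ge\max\{\Delta-Rs,\ s\tau(-R)\}\ge\kappa\Delta$ with $\kappa=\tau(-R)/(R+\tau(-R))$, as in Lemma 8 of Bull (2011). ∎

**Lemma 2.** *There is $C_0$ with the following property. Suppose that $N$ points lie in a cube of side $h\le1$, and put $\eta=C_0h^\nu$. If the posterior standard deviation at each point, given its predecessors in the list, is at least $\sigma\in[4\eta,1]$, then*

$$N\le C\,\frac{\log(1/\eta)}{\log(\sigma/2\eta)}.$$

*Proof.* Represent $k(x,\cdot)$ by $e^{i\omega\cdot x}\in L^2(S)$. Let $x_Q$ be the center of the cube and $r=\lceil\nu\rceil$. Let $W$ be the span of the functions $\omega^\alpha e^{i\omega\cdot x_Q}\mathbf 1_{|\omega|\le1/h}$ with $|\alpha|\le r$. Its dimension $N_0$ depends only on $d$ and $\nu$. By Taylor's formula, the squared distance from $e^{i\omega\cdot x}$ to $W$ is at most

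$$\int_{|\omega|\le1/h}(C|\omega|h)^{2r+2}S+\int_{|\omega|>1/h}S\le C_0^2h^{2\nu}.$$

The exterior product of the $N$ vectors has norm at least $\sigma^N$. Split each vector into its projection on $W$ and a remainder, and expand. Terms with more than $N_0$ projections vanish. For $N\ge N_0$, each other term has norm at most $\eta^{N-N_0}$. Hence $\sigma^N\le2^N\eta^{N-N_0}$, which is the claim. For $N<N_0$ the claim is immediate. ∎

Conditioning on more points only decreases $s$. Therefore, for $\sigma\le1/2$,

$$\text{a cube of side }c\sigma^{1/\nu}\text{ receives at most }C\log(1/\sigma)\text{ queries with }s(x_n)\ge\sigma.\tag{3}$$

**Lemma 3.** *Let $k$ be Matérn-$\nu$. If a cube in $X$ of side $\rho$ contains at most $N\ge1$ design points, then it contains a point with $s\ge c\rho^\nu N^{-\nu/d}$.*

*Proof.* Some subcube of side $h\ge c\rho N^{-1/d}$ has no design point in its interior. The space $\mathcal H$ is the Sobolev space of order $\nu+d/2$. So a smooth bump of height $ch^\nu$ supported in this subcube has norm at most one. Its interpolant is zero, so its height is at most $s$ at its center. ∎

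### A.2 Geometry of the Objective

In Sections A.2–A.4, $\nu>2$ and $f$ is Morse. Let $P$ be the Euclidean projection onto $X$. The set of stationary points is $Z=\{z:z=P(z-\nabla f(z))\}$. Define

$$b(x)=\min_{z\in Z}\big(|x-z|^2+|f(x)-f(z)|\big)^{1/2},$$

$$g_\alpha(x)=(1-\alpha)\nabla f(x)+\alpha\nabla V(x),\qquad \theta(x)=\min_{\alpha\in[0,1]}|x-P(x-g_\alpha(x))|.$$

Thus $b$ measures how far $x$ is from being stationary, and $\theta$ measures how far it is from being Pareto-stationary for $(f,V)$.

**Lemma 4.** *The critical points are finite in number and include $Z$. Moreover:*

**(a)** *$|x-P(x-\nabla f(x))|\asymp\operatorname{dist}(x,Z)$. Hence $\theta(x)\le C\operatorname{dist}(x,Z)\le Cb(x)$.*

**(b)** *If $0<\delta\le c_0b(x)^2$, some $x'\in X$ has $f(x')\le f(x)-\delta$ and $|x'-x|\le C\delta/b(x)$.*

**(c)** *For every $x$, some $x'\in X$ has $f(x')\le f(x)-c_1\theta(x)^2$ and $V(x')\le V(x)$.*

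**(d)** *Identity (1) holds, and $\psi$ jumps only at values of local minima.*

*Proof.* Suppose that distinct critical points of one face converge. Their limit is critical. It cannot lie in a smaller face, because the partial derivatives in its non-free coordinates must be nonzero. It cannot lie in the relative interior of the same face, because its Hessian is nonsingular. This proves finiteness. Stationary points are clearly critical.

(a) Near $z\in Z$, the $i$th coordinate of $x-P(x-\nabla f(x))$ equals $\partial_if(x)$ if $i$ is free at $z$, and $x_i-z_i$ otherwise. This map vanishes at $z$ and has a nonsingular derivative there. Away from $Z$, use compactness.

(b) The maximum

$$G=\max_{p\in X}\{-\nabla f(x)\cdot(p-x)-|p-x|^2/2\}$$

is attained at $p=P(x-\nabla f(x))$, and $G\ge|p-x|^2/2$. Let $z\in Z$ be nearest to $x$. By (a), $|x-z|^2\le CG$. Taylor's formula at $x$ gives $f(x)-f(z)\le G+C|x-z|^2$. Stationarity of $z$ gives $f(z)-f(x)\le C|x-z|^2$. Hence $b(x)^2\le CG$.

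For $t$ below a fixed constant, $f(x+t(p-x))\le f(x)-tG/2$. Take $t=2\delta/G$, which is admissible if $c_0$ is small.

(c) For each $\alpha$, the minimum over $p\in X$ of $g_\alpha(x)\cdot(p-x)+|p-x|^2/2$ is at most $-\theta(x)^2/2$. By the minimax theorem, a single $p$ achieves this bound for all $\alpha\in[0,1]$, in particular for $\alpha=0$ and $\alpha=1$. Take $x'=x+t(p-x)$ for a small fixed $t$.

(d) The profile is right-continuous by compactness. On a compact interval disjoint from $f(Z)$, the function $b$ is bounded below on the corresponding level sets, so (b) shows that $\psi$ is Lipschitz there. Hence the monotone function $\psi$ is absolutely continuous apart from finitely many jumps.

Let $x$ attain $\psi(u)$. Unless $x$ is a local minimizer with value $u$, there are points arbitrarily near $x$ with $f<u$. In that case $\psi$ is left-continuous at $u$. ∎

The next lemma says that, after a generic tilt, the Pareto-stationary set is no larger than a curve.

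**Lemma 5.** *For almost every tilt there is $C$ such that, for all dyadic $B\le2\operatorname{diam}X$ and all dyadic $t$, the set*

$$A(B,t)=\{x\in X:\ B/2<\operatorname{dist}(x,Z)\le B,\ \theta(x)\le t\}$$

*is covered by $C(1+B/t)\log^3(2+1/t)$ balls of radius $2t$.*

*Proof.* Let the tilt $a$ range over a bounded set. It replaces $\nabla V$ by $\nabla V-a$. The claim is trivial for $t\ge c_2B$, so suppose $t<c_2B$, where $c_2$ is small.

For each face $F$, with set of free coordinates $J$, fix a $t$-net of $F\cap\{\operatorname{dist}(\cdot,Z)\le2B\}$ with $O((B/t)^{|J|})$ points. Call a net point $q$ *active* if $a_J$ is within $C't/B$ of the set $\nabla_JV(q)+\mathbb R\,\nabla_Jf(q)$. Here $V$ is untilted and $C'$ is a large constant. Vertices in the net are always active.

Let $x\in A(B,t)$, let $\alpha$ attain $\theta(x)$, and put $p=P(x-g_\alpha(x))$. Since $P$ is nonexpansive, Lemma 4(a) gives $cB\le t+C\alpha$. Hence $\alpha\ge cB$.

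Let $F$ be the face that has $p$ in its relative interior, and let $q$ be a point of its net within $t$ of $p$. The $J$-coordinates of $g_\alpha(x)$ equal those of $x-p$. Since $|x-q|\le2t$,

$$(1-\alpha)\nabla_Jf(q)+\alpha(\nabla_JV(q)-a_J)=O(t).$$

Dividing by $\alpha$ shows that $q$ is active. So the balls of radius $2t$ around the active points cover $A(B,t)$.

For $|J|\ge1$, a given net point is active for a set of tilts of measure $O((t/B)^{|J|-1})$. The number $N_a(B,t)$ of active points therefore has integral $O(B/t)$ in $a$. For each $t$ there are $O(\log(2+1/t))$ values of $B$. Hence

$$\sum_{t<c_2B}\frac{(t/B)\,N_a(B,t)}{\log^3(2+1/t)}$$

has finite integral, and is finite for almost every $a$. ∎

### A.3 Counting the Steps

Fix a sufficiently large $\Gamma$, and suppose $\varepsilon\ge e^{-\Gamma}$. In this section we consider only steps $n\le T$ with $\gamma_n\le\Gamma$. Applying (2) at a global minimizer and using Lemma 1 gives

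$$E(x_n)\ge e^{-C_1\Gamma},\qquad \Delta_n^++s(x_n)\ge e^{-C_1\Gamma}.\tag{4}$$

Define

$$\sigma(x)=\frac{b(x)}{\sqrt\Gamma}\,\max\{\theta(x),\ \min(b(x),\Gamma^{-1/2})\}.$$

Every query either improves by order $\sigma$ or has uncertainty of that order.

**Lemma 6.** *With all functions evaluated at $x_n$,*

$$\Delta^++s\ge c\sigma.\tag{5}$$

*If $\Delta\ge0$, then also*

$$\Delta+s\ge c\,b\min(b,1/\gamma).\tag{6}$$

*Proof.* We may assume $b>0$. Put $D=\Delta^-$.

Suppose first that $D\ge c_0b^2/2$. Then (4) and the Gaussian upper bound of Lemma 1 give $s\ge cD/\sqrt\Gamma$. This implies (5), since $\sigma\le Cb^2/\sqrt\Gamma$.

Now let $D<c_0b^2/2$. For $0<\eta\le c_0b^2/2$, apply (2) to the point given by Lemma 4(b) with $\delta=D+\eta$. Its improvement is at least $\eta$, so

$$E(x_n)\ge\kappa\eta\,e^{-C\gamma(D+\eta)/b}.\tag{7}$$

If $D=0$, the choice $\eta=\frac{c_0}2b\min(b,1/\gamma)$ proves (6). For (5), we distinguish two cases.

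- If $D\le b/\Gamma$, the choice $\eta=\frac{c_0}2b\min(b,1/\Gamma)$ gives $\Delta^++s\ge cb\min(b,1/\Gamma)$.
- If $D>b/\Gamma$, take $\eta=D$. Then $Cs\,e^{-D^2/(4s^2)}\ge\kappa D\,e^{-C\Gamma D/b}$. So either $s\ge D$ or $D^2/s^2\le C\Gamma D/b$. In both cases
$$s\ge c\sqrt{Db/\Gamma}\ge cb/\Gamma.\tag{8}$$

These bounds prove (5) unless $\theta>C_2\min(b,\Gamma^{-1/2})$, where $C_2$ is a large constant. Since $\theta\le Cb$, the remaining case is $\theta>C_2\Gamma^{-1/2}$. There $\sigma\le b\theta/\sqrt\Gamma$. Recall also that $b$ is bounded.

If $D\le c_1\theta^2/2$, apply (2) to the point of Lemma 4(c). This gives $E(x_n)\ge c\theta^2\ge c\sigma$. Otherwise $D>c_1\theta^2/2>b/\Gamma$, and (8) gives $s\ge c\theta\sqrt{b/\Gamma}\ge c\sigma$. ∎

**Proposition 1.** *Put $p=d/\nu$ for an arbitrary belief, and $p=\max\{1/2,\ d/(2\nu)\}$ for a belief satisfying Lemma 5. Apart from $\tilde O(\Gamma^p)$ exceptions, every step $n\le T$ with $\gamma_n\le\Gamma$ is **regular**, meaning that*

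$$\Delta_n>0,\qquad s(x_n)\le\frac{C\Delta_n}{\log\Gamma},\qquad \frac1{\gamma_n\Delta_n}\le\frac{C}{\sqrt{\operatorname{dist}(u,f(Z))}}\quad\text{for }u\in[y_n,y_{n-1}].\tag{9}$$

*Proof.* Choose $\zeta\in(0,1/2]$ with $(2+\zeta)(1+\zeta)<\nu$, and put $K=4+2/\zeta$. We divide the steps into three groups.

**Group 1: queries within $\Gamma^{-K}$ of $Z$.** We show that there are $O(\log\Gamma)$ of them.

Fix $z\in Z$, and let $n_1<n_2<\cdots$ be the steps whose queries lie within $\Gamma^{-K}$ of $z$. Write

$$I_j=\Delta_{n_j},\qquad r_j=\max\{b(x_{n_j}),e^{-C_1\Gamma}\}.$$

For large $\Gamma$, the minimum defining $b(x_{n_j})$ is attained at $z$. Hence

$$|x_{n_j}-z|\le r_j\le C\Gamma^{-K/2},\qquad |f(x_{n_j})-f(z)|\le r_j^2.$$

For $j\ge2$, let $\tilde s_j$ be the posterior standard deviation at $x_{n_j}$ just before step $n_{j-1}$. Call $j$ *resolved* if $\tilde s_j<r_j^{2+\zeta}$.

Consider the unresolved indices of one parity with $r_j\in(t^{1+\zeta},t]$. Their queries lie in a cube of side $2t$. Each has standard deviation at least $t^{(2+\zeta)(1+\zeta)}$ given its predecessors in this list, since $\tilde s_j$ conditions on all of them. By Lemma 2 and the choice of $\zeta$, there are $O(1)$ such indices. The range of $r_j$ is covered by $O(\log\Gamma)$ such intervals. So there are $O(\log\Gamma)$ unresolved indices.

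Now let $j$ be resolved. At step $n_j$ we have $s\le\tilde s_j=o(r_j^2/\sqrt\Gamma)$, because $K\zeta>2$. By (4) and (5), $I_j^++s\ge cr_j^2/\sqrt\Gamma$, so $I_j>0$. Then (4) and (6) give the first inequality in

$$cr_j^2\le I_j\le C\Gamma^{-K}.$$

The second holds because $y_{n_j-1}\le f(x_{n_1})$.

Suppose that $j$ and $j+1$ are both resolved, and put $I=\max(I_j,I_{j+1})$. At step $n_j$, the following statements hold.

- The true improvement at $x_{n_{j+1}}$ is at least $I_j+I_{j+1}$.
- The standard deviations at $x_{n_j}$ and $x_{n_{j+1}}$ are at most $CI^{1+\zeta/2}$.
- We have $\gamma\,|V(x_{n_j})-V(x_{n_{j+1}})|\le C\Gamma\sqrt I\le CI^{1/2-1/K}\le CI^{\zeta/2}$.

Apply (2) at step $n_j$ with $x=x_{n_{j+1}}$. By Lemma 1, this gives $I_{j+1}\le CI^{1+\zeta/2}$. Thus $I=I_j$ for large $\Gamma$.

The sequence $e_j=y_{n_j-1}-f(z)$ is nonincreasing. For the pair above,

$$e_j\ge I_j-r_{j+1}^2\ge I_j/2,\qquad e_{j+1}\le I_{j+1}+r_{j+1}^2\le Ce_j^{1+\zeta/2}.$$

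Moreover, $ce^{-2C_1\Gamma}\le e_j\le C\Gamma^{-K}$. So there are $O(\log\Gamma)$ resolved pairs, which completes the count.

**Group 2: other queries with $s(x_n)\ge\sigma(x_n)/\log\Gamma$.** Assign to such a query the dyadic $B$ with $B/2<\operatorname{dist}(x_n,Z)\le B$. Also assign the least dyadic

$$t\ge\max\{\theta(x_n),\ \min(B,\Gamma^{-1/2})\}.$$

Then $x_n\in A(B,t)$, $t\le CB$ and $\sigma(x_n)\ge cBt/\sqrt\Gamma$. There are $O(\log^2\Gamma)$ classes $(B,t)$.

By (3), the size of a class is at most, up to logarithmic factors, the number of cubes of side $h=(Bt/\sqrt\Gamma)^{1/\nu}$ needed to cover $A(B,t)$.

For an arbitrary belief, cover the whole $B$-neighborhood of $Z$. Since $1/t\le1/B+\sqrt\Gamma$ and $\nu>2$, the number of cubes is at most

$$C+C(B/h)^d\le C+C\big(B^{\nu-2}\sqrt\Gamma+B^{\nu-1}\Gamma\big)^{d/\nu}\le C\Gamma^{d/\nu}.$$

For $d=1$ this also proves the bound with $p=1/2$. For $d\ge2$ and a belief satisfying Lemma 5, the number of cubes is at most, up to logarithmic factors,

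$$\frac Bt\Big(1+\frac{t^d}{h^d}\Big)=\frac Bt+B^{1-d/\nu}\,t^{\,d-1-d/\nu}\,\Gamma^{d/(2\nu)}\le C\sqrt\Gamma+CB^{d(1-2/\nu)}\Gamma^{d/(2\nu)}.$$

Here we used $d-1-d/\nu>0$ and $t\le CB$. Since $\nu>2$, the right side is $O(\Gamma^p)$.

**Group 3: the remaining queries.** By (5), these satisfy $\Delta_n\ge c\sigma(x_n)>0$ and $s(x_n)\le C\Delta_n/\log\Gamma$. With $b=b(x_n)\ge\Gamma^{-K}$, (6) then gives

$$\Delta_n\ge cb\min(b,1/\gamma_n).$$

For $u\in[y_n,y_{n-1}]$, we also have $\operatorname{dist}(u,f(Z))\le b^2+\Delta_n$.

If $b<1/\gamma_n$, then $\Delta_n\ge cb^2$. The interval $[y_n,y_{n-1}]$ therefore contributes at least a constant to

$$\int_{f_*}^{\max f}\frac{du}{\operatorname{dist}(u,f(Z))+\Gamma^{-2K}}=O(\log\Gamma).$$

These intervals have disjoint interiors, so there are $O(\log\Gamma)$ such steps.

If $b\ge1/\gamma_n$, then $b\le C\gamma_n\Delta_n$ and $\Delta_n\ge c/\gamma_n^2$. Hence $b^2+\Delta_n\le C(\gamma_n\Delta_n)^2$, and the step is regular. ∎

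Integrating the last inequality of (9) over $[y_n,y_{n-1}]$ and summing gives $\sum_{n\text{ regular}}1/\gamma_n\le C$. So there are at most $C\Gamma$ regular steps. Since at most $\beta/\Gamma$ steps have $\gamma_n>\Gamma$,

$$T\le\beta/\Gamma+C\Gamma+\tilde O(\Gamma^p).\tag{10}$$

### A.4 Proof of Theorem 1 and Corollary 1

Under either hypothesis of Theorem 1, $p<1$. Taking $\Gamma=\sqrt\beta$ in (10) gives $T\le C\sqrt\beta$. In particular, $\gamma_n\ge c\sqrt\beta$ for all $n\le T$.

From now on, take $\Gamma=\sqrt\beta\log\beta$. Call a step $n\le T$ *irregular* if $\gamma_n>\Gamma$ or if it is an exception in Proposition 1. Then

$$\sum_{n\text{ irregular}}\frac1{\gamma_n}\le\frac{C}{\log^2\beta}+\tilde O(\beta^{(p-1)/2})=O(\log^{-2}\beta).\tag{11}$$

We now compute the length of a regular step.

**Lemma 7.** *Let $u\in(f_*+\varepsilon_\infty,\bar y)$ be a point of differentiability of $\psi$ that is not the value of a critical point. For large $\beta$, let $n\le T$ be the step with $y_n<u\le y_{n-1}$.*

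**(a)** *If $\psi'(u)<0$, then $\Delta_n\le C_u(\log\gamma_n)/\gamma_n$.*

**(b)** *Along any sequence $\beta\to\infty$ on which this step is regular, $1/(\gamma_n\Delta_n)\to|\psi'(u)|$.*

*Proof.* For $f_*\le v<y$, apply (2) to a point that attains $\psi(v)$. This gives

$$\psi(u)\le\psi(f(x_n))\le V(x_n)\le\psi(v)+\frac1\gamma\log\frac C{y-v}.\tag{12}$$

Taking $v=u-1/\gamma$ shows that

$$0\le V(x_n)-\psi(u)\le C_u(\log\gamma)/\gamma.\tag{13}$$

(a) Since $\psi$ is monotone and $\psi'(u)<0$, we have $|\psi(v)-\psi(u)|\ge c_u|v-u|$ on $[f_*,\max f]$. So (12) and (13) give $u-f(x_n)\le C_u(\log\gamma)/\gamma$. If $y-1/\gamma>u$, then (12) with $v=y-1/\gamma$ gives the same bound for $y-u$. Adding the two bounds proves (a).

(b) Pass to a subsequence on which $x_n\to z$ and $\gamma\Delta_n\to\lambda$. By (9), $\lambda\in(0,\infty]$. By (13), $V(z)=\psi(u)$. Also $f(z)\le u$.

If $f(z)<u$, then $\psi$ is constant on $[f(z),u]$. Thus $\psi'(u)=0$ and $\lambda=\infty$, as required.

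Suppose that $f(z)=u$. Then $z$ is not critical, so $\partial_if(z)\ne0$ for some free coordinate $i$. Let $\xi$ be the $i$th unit vector divided by $\partial_if(z)$, so that $\nabla f(z)\cdot\xi=1$. For small $t$ of either sign, $\psi(f(z+t\xi))\le V(z+t\xi)$, with equality at $t=0$. Hence

$$\nabla V(z)\cdot\xi=\psi'(u)=:-g.$$

For fixed real $t$, the point $x^t=x_n-t\xi/\gamma$ eventually belongs to $X$. By (9) and Lemma 1, both $E(x_n)$ and $y-m(x_n)$ equal $(1+o(1))\Delta_n$. So (2) gives

$$(1+o(1))\Delta_n\ge E(x^t)\,e^{-gt}.\tag{14}$$

If $g=0$, use $E(x^t)\ge\kappa(t+o(1))/\gamma$ for $t>0$. Then $\lambda\ge\kappa t$ for every $t>0$, so $\lambda=\infty$.

Suppose $g>0$. For each sufficiently small fixed $t>0$, the point $x=z+t\xi$ has $V(x)<V(z)$. By (2), $E(x)\to0$. The Gaussian lower bound of Lemma 1 then forces $s(x)\to0$, so $m(x)\to f(x)$.

The posterior means are bounded in $C^2(X)$. Their convergence on this segment therefore implies $\nabla m(z)\cdot\xi\to1$. Consequently, for every fixed real $t$,

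$$E(x^t)\ge y-m(x^t)=(1+o(1))\Delta_n+(t+o(1))/\gamma.$$

Insert this in (14). If $\lambda=\infty$, we get $1\ge e^{-gt}$, which is false for $t<0$. So $\lambda$ is finite and

$$\lambda\ge(\lambda+t)e^{-gt}\qquad\text{for all real }t.$$

Equality holds at $t=0$. Differentiating there gives $1/\lambda=g$. ∎

**Proof of Theorem 1.** Define $F_\beta(u)=1/(\gamma_n\Delta_n)$ if $u\in(y_n,y_{n-1}]$ for a regular step $n<T$, and $F_\beta(u)=0$ otherwise. By (11) and $1/\gamma_T\to0$,

$$\frac{T(T+1)}{2\beta}=\sum_{n\le T}\frac1{\gamma_n}=\int_{f_*}^{\max f}F_\beta(u)\,du+o(1).$$

By (9), $F_\beta$ is dominated by the integrable function $C\operatorname{dist}(u,f(Z))^{-1/2}$. Put $F=|\psi'|\,\mathbf 1_{(f_*+\varepsilon_\infty,\bar y)}$, which is also integrable.

Let $U_\beta$ be the union of the intervals $(y_n,y_{n-1}]$ over the irregular steps with $0<\Delta_n\le(\log\beta)^{3/2}/\gamma_n$. By (11), its measure tends to zero. We claim that

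$$(F_\beta-F)\mathbf 1_{U_\beta^c}\to0\quad\text{almost everywhere.}$$

Outside $[f_*+\varepsilon_\infty,\bar y]$, both functions are eventually zero. Almost every point inside satisfies the assumptions of Lemma 7, and there are two cases.

- If $\psi'(u)=0$, then Lemma 7(b) gives $F_\beta(u)\to0$.
- If $\psi'(u)<0$, then Lemma 7(a) shows that, for large $\beta$, the crossing step precedes $T$ and is regular unless $u\in U_\beta$. Lemma 7(b) now applies.

This proves the claim. Dominated convergence handles the integral over $U_\beta^c$, and the integrals over $U_\beta$ tend to zero. Hence $\int F_\beta\to\ell(\varepsilon_\infty)$ along every sequence $\beta\to\infty$. ∎

**Proof of Corollary 1.** The weight is proportional to $\exp(-(\beta/w^2)|x-\mu|^2/(2n))$. Apply Theorem 1 with confidence $\beta/w^2$ and $V(x)=|x-\mu|^2/2$. Tilts correspond to shifts of $\mu$. We have $\psi(\bar y)=0$ and $\psi(f_*+\varepsilon)=\varrho^2/2$, so (1) finishes the proof. ∎

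### A.5 Proof of Theorem 2

For both upper bounds, $p\ge1$. Taking $\Gamma=\beta^{1/(1+p)}$ in (10) gives $T=\tilde O(\beta^{p/(1+p)})$. Substitute $p=d/(2\nu)$ for (a) and $p=d/\nu$ for (b).

**Lower bound in (a).** Put $2v=\psi(f_*+\varepsilon)>0$, so that $V(x_T)\ge2v$. Fix a cube on which $V\le v$. Just before step $T$, Lemma 3 gives a point $x$ of this cube with $s(x)\ge cT^{-\nu/d}$. By Lemma 1 and (2),

$$e^{-CT^{2\nu/d}}\le E(x)\le Ce^{-\beta v/T}.$$

Hence $\beta\le CT^{1+2\nu/d}$.

**Lower bound in (b).** The objective $f=-V$ is smooth, so it belongs to $\mathcal H$. It is Morse because $\mu$ is interior.

Put $v=-(f_*+\varepsilon)>0$, and fix a cube $Q$ on which $v/4\le V\le v/2$. By the upper bound, $\gamma_T\to\infty$. Put $\delta=2(\log\gamma_T)/\gamma_T$.

For $x\in Q$ and large $\beta$, consider the first step $n\le T$ with $y_n<f(x)-\delta$. At this step, $\Delta(x)\ge-\delta$ and $V(x_n)>V(x)+\delta$. By (2),

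$$E(x)\le Ce^{-\gamma_n\delta}\le C\gamma_T^{-2}.$$

If $s(x)\ge\delta$, Lemma 1 would give $E(x)\ge c\delta$, a contradiction for large $\beta$. Therefore $s_T<\delta$ throughout $Q$. Lemma 3 now gives

$$cT^{-\nu/d}\le\delta\le2T(\log\beta)/\beta,$$

which is the claim. ∎

### A.6 Proof of Theorem 3

**Upper bound.** Fix a small $\eta>0$, and consider the steps $n\le T$ with $\gamma_n\le\eta\log\beta$. Applying (2) at a global minimizer gives

$$\Delta_n^++s(x_n)\ge2\sigma,\qquad \sigma=c\beta^{-\eta\max V}.$$

At most $C/\sigma$ steps have $\Delta_n\ge\sigma$. By (3), at most $\tilde O(\sigma^{-d/\nu})$ steps have $s(x_n)\ge\sigma$. For small $\eta$, both counts are $o(\beta/\log\beta)$. The other steps number at most $\beta/(\eta\log\beta)$.

**Lower bounds.** Let $n\le T$ be the first step with $y_n<f(z)$. Since $z$ is blocking, there is a fixed $v>0$ with $V(x_n)\ge V(z)+2v$. On a fixed neighborhood of $z$ we have $V\le V(z)+v$. There, (2) and $y\ge f(z)$ give

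$$E(x)\le Ce^{-\beta v/n},\qquad \Delta^-(x)\le C|x-z|^q.\tag{15}$$

(a) Let $q>\nu$. Take a cube in $X$ that contains $z$ and has side

$$\rho=c\,n^{-\nu/(d(q-\nu))}.$$

Lemma 3 gives a point of this cube with $s\ge c\rho^\nu n^{-\nu/d}\ge c\rho^q$. At this point $\Delta^-/s\le C$, so Lemma 1 gives $E\ge cn^{-C}$. By (15), $\beta/n\le C\log(n+1)$. Hence $T\ge n\ge c\beta/\log\beta$.

(b) Let $q=\nu$, and put $N=\lceil n^{2\nu/(2\nu+d)}\rceil$. Within the neighborhood, choose $N$ disjoint cubes in $X$, where the $i$th has side $c2^{-i}$ and lies within $C2^{-i}$ of $z$. One of them contains at most $Cn/N$ design points. By Lemma 3, it contains a point with

$$s\ge c\,2^{-i\nu}(n/N)^{-\nu/d},\qquad \Delta^-/s\le C(n/N)^{\nu/d}.$$

Since $i\le N$, Lemma 1 gives

$$-\log E\le C\big(N+(n/N)^{2\nu/d}\big)\le Cn^{2\nu/(2\nu+d)}.$$

By (15), $\beta\le Cn^{(4\nu+d)/(2\nu+d)}$. Since $T\ge n$, this proves (b). ∎
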